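# Lower Bounds for Aggregated Planning Trees and the Value of a Shared Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few simulator calls suffice to plan in a discounted Markov decision process by aggregating single successor state trees, as the ASOP algorithm of Kedenburg, Fonteneau and Munos does. For $A\ge2$ actions and at most $K\ge2$ successors, put $\alpha=\log A/\log(1/\gamma)$ and $\beta=\log K/\log(1/\gamma)$. Their bound for an $\epsilon$-optimal action is $O(\epsilon^{-2-\alpha-\beta})$. We prove that every planner of this kind needs $\Omega(\epsilon^{-\max(2,\beta)})$ trees in the worst case, even if the trees communicate. When $K$ exceeds a threshold of order $A\log^3A$ and $\beta\ne2$, the expected *total number of calls* can be brought down to this order. The trees share only a random hash function, and each makes at most $2A$ calls on average. Trees that share only $b$ random bits and do not communicate need $2^{-b}\epsilon^{-\alpha-\beta+o(1)}$ calls. For $\beta>2$, large $K$ and labelled successors, we show that $O(\epsilon^{-\beta}+2^{-(1-\eta)b}\epsilon^{-\alpha-\beta})$ calls suffice, where $\eta\to0$ as $K\to\infty$ with $A$ fixed.

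## 1 Introduction

One way to plan in a stochastic environment is to draw several deterministic realizations of it, search each one, and combine the results. The searches can run on separate machines, and none of them samples the same transition twice.

ASOP [15] is a consistent algorithm of this type. Its analysis uses $O(\epsilon^{-2-\beta})$ trees of size $O(\epsilon^{-\alpha})$, each complete up to the effective horizon. The same paper shows that growing the trees by optimism alone destroys consistency. This suggests that a forest needs many trees to cover the outcomes and large trees to cover the actions, so that the two costs multiply.

We show that whether they multiply depends on the randomness the trees share. All bounds below are worst-case bounds in expectation, with $A$, $K$ and $\gamma$ fixed.

- Every forest needs $\Omega(\epsilon^{-\max(2,\beta)})$ trees, however it is grown and aggregated (theorem 3). No logarithmic factor is lost.
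- If $K\ge K_0(A)=O(A\log^3A)$ and $\beta\ne2$, a forest with a shared hash function needs only $O(\epsilon^{-\max(2,\beta)})$ calls in total (theorem 1). In this range, the bound of [15] can be improved by a factor of order exactly $\epsilon^{-\alpha-\min(2,\beta)}$.
- With $b$ shared bits and no communication, $2^{-b}\epsilon^{-\alpha-\beta+o(1)}$ calls are necessary (theorem 4). For $\beta>2$, large $K$ and labelled successors, each bit does nearly halve the budget, until the first bound is reached (theorem 2).

The reason is that a deep node is useful only when several trees reach it. Trees that prune independently destroy these coincidences. Trees that prune according to a common hash preserve them on a random set of nodes, and a suitable estimator needs no more.

Section 2 reviews earlier work and section 3 defines the model. The algorithm is described in section 4 and analyzed in section 5. Section 6 contains the lower bounds, and section 7 concludes.

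## 2 Related work

Complete single successor state trees are the trajectory trees of Kearns, Mansour and Ng [13]. ASOP [15] grows them partially and merges them into an empirical MDP. Planners that run trajectories from the initial state, such as UCT [16], BRUE [8] and MDP-GapE [12], also fall within our model. The worst-case discounted bound in [12] has the exponent $2+\alpha+\beta$ of ASOP.

Other planners resample transitions at interior states, which a forest cannot do. StOP [19] has worst-case exponent $2+\alpha+\beta$, and TrailBlazer [10] lowers it to $\max(2,\alpha+\beta)$. For $K\ge K_0$, theorem 1 removes $\alpha$ from the latter without resampling. Beck et al. [4] use resampling and multilevel estimation to obtain a polynomial bound independent of $K$, which is smaller than ours for very large $K$. Theorem 3 shows that forests admit no such bound. The classical lower bound for planning [14] hides a reward in a deterministic tree and does not involve $K$.

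Our pruning rule adapts precision sampling, due to Andoni, Krauthgamer and Onak [2, 3], who applied it recursively to approximate edit distance. The estimator is a randomized multilevel sum in the sense of [9, 18]. The difficulty specific to forests is that a tree must prune a successor without knowing its probability, and that an error compounding by a constant factor per depth would change the exponent.

The lower bounds use moment matching, as in [6]. One stage of the construction for theorem 3 is the 2-out-of-$n$ scheme of Naor and Shamir [17]; see also [5]. Summing over seeds, as in theorem 4, is familiar from lower bounds for samplers [7]. Trade-offs involving shared bits are known in distributed testing [1].

## 3 Formalization

We use the setting of [15]. An MDP has $A\ge2$ actions and discount factor $\gamma\in(0,1)$. Each state-action has at most $K\ge2$ successors, and rewards $r(s,a,s')\in[0,1]$ are deterministic. The simple regret of an action $\hat a$ at the initial state $s_0$ is $\mathcal R=v^*(s_0)-Q^*(s_0,\hat a)$. Write

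$$\alpha=\frac{\log A}{\log(1/\gamma)},\qquad \beta=\frac{\log K}{\log(1/\gamma)},\qquad M(\epsilon)=\begin{cases}\epsilon^{-\max(2,\beta)}&\beta\ne2,\\ \epsilon^{-2}\log^2(1/\epsilon)&\beta=2.\end{cases}$$

In asymptotic statements about $\epsilon\to0$, constants may depend on $A$, $K$ and $\gamma$.

A *node* of depth $h$ is a history $(s_0,a_0,\dots,s_h)$. The possible children of one node under one action are *siblings*. Successors are *labelled* if the simulator reports with each successor a fixed string of $\lceil\log_2K\rceil$ bits that distinguishes it from its siblings.

A *realization* is an infinite random tree containing the root. For each of its nodes and each action, it contains one child, drawn independently from the transition law. A single successor state tree (S3-tree) is a finite rooted part of a realization. Revealing an edge costs one simulator call.

A *forest planner* grows S3-trees in independent realizations and then recommends an action. Each of its choices may depend on everything it has seen. It is *$\epsilon$-accurate* if $\mathbb P(\mathcal R\le\epsilon)\ge3/4$ on every MDP with the given $A,K,\gamma$. Its *budget* and *forest size* are the suprema, over these MDPs, of the expected numbers of calls and of trees.

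A *$b$-bit planner* is a forest planner without communication. It draws a uniform seed in $\{0,1\}^b$. Tree $i$ is then grown by a rule that sees only $i$, the seed, private randomness and that tree. The final aggregation is unrestricted. ASOP is a $0$-bit planner.

## 4 Algorithm

We call the algorithm AHP, for "Aggregated Hashed Planning". Its parameters are a horizon $H$, a forest size $m$, a number $k\le H$ of pruned depths, an integer $L\ge1$ and a factor $\theta>0$.

### 4.1 Hashed planning in S3-trees: the HP algorithm

The seed assigns a *grade* $\Lambda(y)\in\{0,\dots,L\}$ to every node $y$ of depth $1,\dots,k$. The assignments at different depths are independent, and

$$\mathbb P(\Lambda(y)\ge\ell)=2^{-\ell}\quad(0\le\ell\le L),\qquad\text{so that}\qquad \mu:=\mathbb E\,2^{\Lambda(y)}=1+L/2 .$$

Grades determine thresholds. The root has $t(s_0)=1$. A child $y$ of $x$ has $t(y)=t(x)\,\theta\,2^{\Lambda(y)}$ if its depth is at most $k$, and $t(y)=t(x)$ otherwise. Thresholds may exceed one.

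**Algorithm 1: HP**

1. Draw a private *mark* $u$, uniform on $[0,1]$, and start from the root.
2. While the tree has a leaf $x$ of depth less than $H$ with $u\le t(x)$, sample one child of $x$ for each action.
3. Return the tree and $u$.

### 4.2 Aggregation of S3-trees: the AHP algorithm

A node of high grade is expanded by many of the trees that reach it. The aggregation evaluates each successor coarsely, then corrects these estimates using the successors of high grade. Let $B_h=\sum_{j=0}^{H-h-1}\gamma^j$.

**Algorithm 2: Value$(x,I,t)$**, for a node $x$ of depth $h$ and a set $I$ of trees containing it

1. Let $J=\{i\in I:u_i\le t\}$. If $J=\emptyset$ or $h=H$, return $0$.
2. Return $\max_a\text{ActionValue}(x,a,J,t)$, clipped to $[0,B_h]$.

**Algorithm 3: ActionValue$(x,a,J,t)$**

1. Partition $J$ into nonempty sets $J_y$ according to the child $y$ of $x$ under $a$. Let $r_y$ be the reward of this transition, $p_y=|J_y|/|J|$, and $\ell_y=\min(L,\lfloor\log_2(1/p_y)\rfloor)$.
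2. If $x$ has depth at least $k$, let $w_y=\text{Value}(y,J_y,t)$ for each $y$.
3. Otherwise, with $W_{y,\ell}=\text{Value}(y,J_y,t\theta2^\ell)$, let
$$w_y=W_{y,0}+\sum_{\ell=1}^{\min(\Lambda(y),\ell_y)}2^\ell\,(W_{y,\ell}-W_{y,\ell-1}).$$
4. Return $\sum_yp_y(r_y+\gamma w_y)$.

AHP runs $m$ copies of HP with the same seed and recommends a maximizer of $a\mapsto\text{ActionValue}(s_0,a,\{1,\dots,m\},1)$. By induction, every recursive call at a node $x$ has $t\le t(x)$. Hence the aggregation reads only edges that have been revealed.

## 5 Finite-sample analysis

We bound the size of a tree, then the error of a forest without pruning, and then the error that pruning adds.

**Lemma 1.** *If $A\theta\mu\le1/2$, HP makes at most $2A+A^{H+1}(\theta\mu)^k$ calls in expectation. For $k=H$ the second term can be omitted.*

*Proof.* Condition on the realization. It has $A^h$ nodes of depth $h<H$. Each is expanded with probability at most $\mathbb E\,t(x)=(\theta\mu)^{\min(h,k)}$, at a cost of $A$ calls. Sum separately over $h\le k$ and over $k<h<H$. $\square$

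Fix an even integer $q\ge2$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and put

$$E_h=\sqrt{q+\ln A}\;\sum_{j=0}^{H-h-1}(\gamma\sqrt K)^j.$$

Then $\gamma\sqrt K\,E_{h+1}\le E_h$ and $B_h\le E_h/\sqrt q$.

Let $v_H(x)$ and $Q_H(x,a)$ be the optimal values of the MDP stopped at depth $H$. For a nonempty set $I$ of complete realizations below $x$, partitioned into sets $I_y$ as above, define

$$\hat Q(x,a,I)=\sum_y\frac{|I_y|}{|I|}\big(r_y+\gamma\hat v(y,I_y)\big),\qquad \hat v(x,I)=\max_a\hat Q(x,a,I),$$

with $\hat v=0$ at depth $H$. This is the aggregation rule of ASOP on complete trees. The next lemma applies the policy counting argument of [15] to each time step separately.

**Lemma 2.** *If $I$ consists of $n\ge1$ independent realizations below a node $x$ of depth $h<H$, then*

$$\big\|\max_a|\hat Q(x,a,I)-Q_H(x,a)|\big\|_q\le E_h/\sqrt n .$$

*Proof.* By backward induction, $\hat Q(x,a,I)$ is the largest average return over $I$ of a deterministic history-dependent policy starting with $a$. Let $Z_j$ be the largest deviation, over such policies and all $a$, between the empirical and true means of the reward $j$ steps after $x$. The maximum in the statement is at most $\sum_{j<H-h}\gamma^jZ_j$.

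At most $P_j=A^{1+K+\dots+K^j}\le A^{2K^j}$ policies behave differently up to step $j$. Hoeffding's inequality gives $\mathbb P(2nZ_j^2>\ln(2P_j)+s)\le e^{-s}$ for $s\ge0$. A standard exponential variable has $L^{q/2}$ norm at most $q/2$. Therefore

$$\|Z_j\|_q^2\le\frac{\ln(2P_j)+q/2}{2n}\le\frac{K^j(q+\ln A)}{n},$$

and the triangle inequality finishes the proof. $\square$

We need one property of the grades. Let $\xi_{y,\ell}=2^\ell\,\mathbf 1\{\Lambda(y)\ge\ell\}-1$. Consider any positive probability vector $(p_y)$ on a set of siblings, with $\ell_y$ as in algorithm 3. Consider also any random variables $C_{y,\ell}$ that are jointly independent of these siblings' grades and satisfy $\|C_{y,\ell}\|_q\le\sqrt{p_y2^{-\ell}}$. The grades are *$(q,\Gamma)$-balanced* if it always holds that

$$\Big\|\sum_y\sum_{\ell=1}^{\ell_y}\xi_{y,\ell}\,C_{y,\ell}\Big\|_q\le\Gamma. \tag{1}$$

**Lemma 3.** *(a) Grades that are $q$-wise independent among siblings are $(q,4(\mu+q))$-balanced.*

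*(b) If successors are labelled and $L=\lceil\log_2K\rceil$, there are $(2,2L^{3/2})$-balanced grades using $L$ seed bits per depth.*

The proof is in the appendix. We now show that the errors caused by pruning do not compound.

**Lemma 4.** *Suppose that the grades are $(q,\Gamma)$-balanced and*

$$A^{1/q}\big(3\Gamma+2+\sqrt{K2^{-L}}\big)\le\tfrac14\sqrt{K\theta}. \tag{2}$$

*Let $I$ consist of $n\ge1$ realizations below a node $x$ of depth $h$, with uniform marks. Assume that the realizations, marks and seed are all independent. Then*

$$\|\text{Value}(x,I,z)-\hat v(x,I)\|_q\le4E_h/\sqrt{nz}\qquad\text{for all }z>0. \tag{3}$$

*If $h<H$ and $z\ge1$, then also*

$$\big\|\max_a|\text{ActionValue}(x,a,I,z)-\hat Q(x,a,I)|\big\|_q\le E_h/\sqrt{nz}. \tag{4}$$

*Proof.* Here the procedures run on complete realizations, so they are defined for every threshold. At depth $H$, both values in (3) vanish. Let $h<H$ and assume (3) at depth $h+1$.

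*The case $z\ge1$.* No tree is discarded at $x$. If $h\ge k$, none is discarded below $x$ either, and the error is zero. Otherwise fix $a$ and condition on the partition $(I_y)$. The realizations below the children and the marks remain independent, with unchanged laws. With $\sigma=4E_{h+1}/\sqrt{nz\theta}$, the induction hypothesis gives

$$\|W_{y,\ell}-\hat v(y,I_y)\|_q\le\sigma/\sqrt{p_y2^\ell}\qquad(0\le\ell\le\ell_y). \tag{5}$$

Telescoping shows that $\text{ActionValue}(x,a,I,z)-\hat Q(x,a,I)$ is $\gamma$ times

$$\sum_yp_y\big(W_{y,\ell_y}-\hat v(y,I_y)\big)+\sum_y\sum_{\ell=1}^{\ell_y}\xi_{y,\ell}\;p_y(W_{y,\ell}-W_{y,\ell-1}).$$

We have $2^{-\ell_y}\le\max(2p_y,2^{-L})$ and $\sum_y\sqrt{p_y}\le\sqrt K$. By (5), the first sum has norm at most

$$\sigma\sum_y\sqrt{p_y2^{-\ell_y}}\le\sigma\big(2+\sqrt{K2^{-L}}\big).$$

The variables $W_{y,\ell}$ use only grades of depth at least $h+2$, so they are independent of the grades of the children $y$. By (5), $\|p_y(W_{y,\ell}-W_{y,\ell-1})\|_q\le3\sigma\sqrt{p_y2^{-\ell}}$. Thus (1) bounds the second sum by $3\sigma\Gamma$.

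Remove the conditioning. Taking a maximum over $A$ actions multiplies the bound by at most $A^{1/q}$. By (2), the result is at most

$$\tfrac14\gamma\sigma\sqrt{K\theta}=\gamma\sqrt K\,E_{h+1}/\sqrt{nz}\le E_h/\sqrt{nz}.$$

This is (4). Clipping cannot increase the error, so (3) holds with constant $1$ in place of $4$.

*The case $z<1$.* Condition on the retained set $J$, whose size $N$ is binomial with parameters $n$ and $z$. Dividing the retained marks and all thresholds by $z$ leaves the output unchanged and makes those marks uniform on $[0,1]$.

For $N\ge1$, the first case and lemma 2 bound the conditional norm of $\text{Value}(x,I,z)-v_H(x)$ by $2E_h/\sqrt N$. For every $N$, this norm is also at most $B_h\le E_h/\sqrt q$. With $q'=q/2$, it is therefore at most $2\sqrt2\,E_h/\sqrt{N+q'}$. Moreover,

$$\mathbb E(N+q')^{-q'}\le\mathbb E\frac{N!}{(N+q')!}=\frac{n!\;\mathbb P(\mathrm{Bin}(n+q',z)\ge q')}{(n+q')!\;z^{q'}}\le(nz)^{-q'}.$$

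Hence $\|\text{Value}(x,I,z)-v_H(x)\|_q\le2\sqrt2\,E_h/\sqrt{nz}$. Adding the bound of lemma 2 for $I$ gives (3), since $2\sqrt2+1<4$. $\square$

At the root, lemma 2 and (4) together with $0\le Q^*-Q_H\le\gamma^H/(1-\gamma)$ give

$$\mathbb E\,\mathcal R\le\frac{4E_0}{\sqrt m}+\frac{\gamma^H}{1-\gamma}. \tag{6}$$

Take the least $H\ge1$ with $\gamma^H/(1-\gamma)\le\epsilon/8$, and let $m=\lceil(32E_0/\epsilon)^2\rceil$. Then $\mathbb E\,\mathcal R\le\epsilon/4$, so AHP is $\epsilon$-accurate by Markov's inequality. The quantity $E_0$ is $O(1)$ for $\beta<2$, $O(H)$ for $\beta=2$, and $O(\gamma^HK^{H/2})$ for $\beta>2$. Thus $m=O(M(\epsilon))$. It remains to satisfy (2) with small trees.

**Theorem 1.** *There is a threshold $K_0(A)=O(A\log^3A)$, independent of $\gamma$, with the following property. For $K\ge K_0(A)$, AHP with suitable parameters is $\epsilon$-accurate, makes at most $2A$ calls per tree in expectation, and has budget $O(M(\epsilon))$.*

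*Proof.* Let $k=H$, and let $q$ be the least even integer with $q\ge\log_2A$. Let $L$ be the least positive integer with $2^L\ge256A(L+2)$, and let $\theta=1/(A(L+2))$. At each depth, obtain grades by applying a fresh $q$-wise independent hash function to the last state of the node. Put

$$\Gamma=4(\mu+q),\qquad K_0=256\,(3\Gamma+2)^2/\theta.$$

Since $q$ and $L$ are $O(\log A)$, the threshold has the stated order. For $K\ge K_0$, both $3\Gamma+2$ and $\sqrt{K2^{-L}}$ are at most $\sqrt{K\theta}/16$. As $A^{1/q}\le2$, condition (2) holds, and lemma 3(a) gives (6). Finally $A\theta\mu=1/2$, so lemma 1 applies. $\square$

**Theorem 2.** *Suppose that successors are labelled and that $L=\lceil\log_2K\rceil$ satisfies $2^L\ge2^{13}A^2L^4$. Put $\eta=\log_2(2^{12}AL^4)/L$. For every $b\ge0$, there is an $\epsilon$-accurate $b$-bit planner with budget*

$$O\big(M(\epsilon)\,(1+2^{-(1-\eta)b}\epsilon^{-\alpha})\big),$$

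*where the constant does not depend on $b$.*

*Proof.* Use the grades of lemma 3(b), with $q=2$, $k=\min(H,\lfloor b/L\rfloor)$ and $\theta=1296AL^3/K$. The left side of (2) is at most $9\sqrt A\,L^{3/2}$, which equals the right side. So (6) holds.

From $K\ge2^{L-1}$ and $\mu\le3L/2$ we get

$$\theta\mu\le2^{12}AL^42^{-L}=2^{-(1-\eta)L}\le1/(2A).$$

Either $k=H$ or $kL>b-L$. In both cases, lemma 1 bounds the expected calls per tree by $2A+A^{H+1}2^{-(1-\eta)(b-L)}$. Since $A^H=O(\epsilon^{-\alpha})$, the result follows. $\square$

**Remark 1.** Lemma 2 also sharpens the analysis of ASOP, for all $K$. Once its trees are complete to depth $H$, its action values are within $\gamma^H/(1-\gamma)$ of $\hat Q$. Hence $O(M(\epsilon))$ trees of size $O(\epsilon^{-\alpha})$ suffice.

**Remark 2.** The order of $K_0$ is optimal up to the logarithmic factor. Hiding one reward in a deterministic $A$-ary tree, as in [14], forces $\Omega(\epsilon^{-\alpha})$ calls. The conclusion of theorem 1 therefore fails when $K<A$ and $\alpha>2$. Our numerical constants are large: the proof gives $K_0(2)\approx10^8$.

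## 6 Lower bounds

Both constructions end in *coins*. A coin is a state with a bias $\rho$ and a sure payment. Action $1$ *flips* it, paying $1$ with probability $\rho$ and $0$ otherwise, through two different successors. Every other action gives the sure payment. All later rewards are zero.

Only the biases will be hidden. The bounds therefore hold even if successors are labelled and the reward function is known.

We compare two distributions $\mathbb P_+$ and $\mathbb P_-$ over MDPs. Under $\mathbb P_+$, action $1$ will be the only $\epsilon$-optimal action at $s_0$ with probability at least $0.95$. Under $\mathbb P_-$, it will fail to be $\epsilon$-optimal with probability at least $0.95$. Any $\epsilon$-accurate planner then satisfies

$$\mathbb P_+(\hat a=1)\ge0.71,\qquad\mathbb P_-(\hat a=1)\le0.29. \tag{7}$$

### 6.1 The number of trees

**Theorem 3.** *For all $A,K\ge2$ and $\gamma\in(0,1)$, every $\epsilon$-accurate forest planner has forest size $\Omega(\epsilon^{-\max(2,\beta)})$.*

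One flip cannot distinguish a fair coin from a coin whose bias is uniform on $\{0,1\}$. This alone is not enough, because two trees meet at some coin long before the forest reaches the claimed size. We nest a secret sharing scheme so that isolated meetings reveal nothing.

*Proof.* Let $d_0$ be the least integer with $K^{d_0}\ge4e^6(KA)^{24000}$. Let $d$ be the largest integer such that $0.05\,\gamma^D>\epsilon$, where $D=1+d+d_0$. Then $K^d=\Omega(\epsilon^{-\beta})$.

For small $\epsilon$ we have $d\ge400$ and can write

$$d=d_1+\dots+d_T,\qquad 400i^2\le d_i\le2000i^2.$$

Indeed, take $T$ maximal with $\sum_{i\le T}400i^2\le d$ and add the remainder to the last term.

*The MDP.* At $s_0$, every action other than $1$ pays $0.65\,\gamma^D$ and nothing afterwards. Action $1$ leads to the top of a tree of height $d$, in which every state-action has $K$ equally likely successors of its own. The nodes at height $d_1+\dots+d_i$ form *stage $i$*. The bottom is stage $0$ and the top is stage $T$.

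Below each stage $0$ node are $d_0$ further steps. In these, action $1$ has $K$ equally likely new successors, and the other actions lead to an absorbing state. The $K^{d_0}$ final states are coins with sure payment $1/2$. All unspecified rewards are zero.

Each stage node has a sign. Under $\mathbb P_\pm$, the top has sign $\pm$. For $i\ge1$, the stage $i-1$ descendants of a stage $i$ node $x$ fall into $A^{d_i}$ *groups*, according to the action sequence leading to them. Flag $x$ with probability $A^{-d_i}$, and assign signs as follows, making all random choices independently.

- If $x$ is positive, one uniformly chosen group is positive and the others are negative.
- If $x$ is negative, all groups are positive when $x$ is flagged, and all are negative otherwise.

In both cases, a given descendant is positive with probability $A^{-d_i}$. Coins below a negative stage $0$ node are fair. Coins below a positive one have independent biases, uniform on $\{0,1\}$.

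*The values differ.* Write $Q^*(s_0,1)=\gamma^DU$. Under $\mathbb P_+$, a policy can follow the positive groups. It reaches $K^{d+d_0}$ equally likely coins, whose values are independent and uniform on $\{1/2,1\}$. By Hoeffding's inequality, $U\ge0.7$ with probability at least $0.95$.

Under $\mathbb P_-$, every unfair coin lies below a flagged node. Thus $U\le\frac12+\frac12\sum_{i=1}^TF_i$, where $F_i$ is the largest probability with which a deterministic policy visits a flagged node of stage $i$.

Such a policy reaches $S=K^{d_{i+1}+\dots+d_T}$ equally likely stage $i$ nodes. It makes fewer than $S$ decisions between the top and these nodes, so there are at most $A^S$ possible sets of them. Summing over these sets and using independence of the flags,

$$\mathbb E\,A^{d_iSF_i}\le A^S\big(1+A^{-d_i}(A^{d_i}-1)\big)^S\le(2A)^S.$$

Jensen's inequality gives $\mathbb EF_i\le2/d_i$. Hence $\mathbb E\sum_iF_i<0.01$, and $U\le0.6$ with probability at least $0.95$. This establishes (7).

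*When the sign is hidden.* Give the planner $m=K^d$ complete realizations, including one flip of every coin that each contains. Call everything except the flip outcomes the *skeleton*. It is independent of the signs and biases.

Call a stage $0$ node *exposed* if two realizations contain the same coin below it. Call a stage $i$ node exposed if at least two of its stage $i-1$ descendants are exposed. Exposure depends only on the skeleton.

We claim that, given the skeleton, the law of the flips below an unexposed node does not depend on its sign. At stage $0$, each coin is flipped at most once, so the flips are independent fair bits for either sign.

At stage $i$, the flips below different stage $i-1$ descendants are independent given the descendants' signs. By induction, their joint law depends on the sign of at most one descendant, determined by the skeleton. That sign has the same distribution under a positive and a negative parent. This proves the claim.

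The total variation distance between the two laws of the $m$ realizations is therefore at most the probability that the top is exposed.

*Exposure is unlikely.* Let $f_i(n)$ be the probability that a stage $i$ node is exposed, given that $n$ realizations contain it. We show that $f_i(n)\le\delta_ie^{\lambda_in}$, where

$$\delta_0=4K^{-d_0},\quad\lambda_0=\tfrac12,\qquad\delta_i=(KA)^{2d_i}\delta_{i-1}^2,\quad\lambda_i=K^{-d_i}(e^{2\lambda_{i-1}}-1).$$

First, $f_0(n)\le\binom n2K^{-d_0}\le\delta_0e^{n/2}$.

At stage $i$, each of the $(KA)^{d_i}$ descendants $y$ lies in $n_y\sim\mathrm{Bin}(n,K^{-d_i})$ realizations. Given all these counts, their exposures are independent. A union bound over pairs and the Cauchy–Schwarz inequality give

$$f_i(n)\le\delta_{i-1}^2\sum_{y\ne y'}\mathbb E\,e^{\lambda_{i-1}(n_y+n_{y'})}\le\delta_i\,\mathbb E\,e^{2\lambda_{i-1}n_y}\le\delta_ie^{\lambda_in}.$$

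Now $\lambda_i\le2K^{-d_i}\lambda_{i-1}e^{2\lambda_{i-1}}$. By induction $\lambda_i\le\lambda_{i-1}/2$, so $\sum_{i\ge0}\lambda_i\le1$. Iterating the same inequality yields

$$\lambda_T\le2^TK^{-d}\lambda_0e^2\le4\cdot2^TK^{-d}.$$

Using $\sum_{i\ge1}i^22^{-i}=6$, we also have

$$2^{-T}\ln\delta_T=\ln\delta_0+\sum_{i=1}^T2^{1-i}d_i\ln(KA)\le\ln\delta_0+24000\ln(KA)\le-6.$$

Consequently $f_T(K^d)\le\exp(-2\cdot2^T)<0.02$.

*Conclusion.* Suppose that the forest size is at most $K^d/10$. By Markov's inequality and (7), the event that the planner uses at most $K^d$ trees and recommends action $1$ has probability at least $0.61$ under $\mathbb P_+$. Its probability under $\mathbb P_-$ is at most $0.29$. This contradicts the total variation bound, and proves the $\Omega(\epsilon^{-\beta})$ part.

For the other part, let $s_0$ be a coin with sure payment $1/2$ and bias $1/2\pm2\epsilon$. Each realization contains one flip. By Pinsker's inequality, the two laws of $\lfloor c\epsilon^{-2}\rfloor$ realizations are within $0.02$ for a small absolute constant $c$. The same argument applies. $\square$

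### 6.2 The number of shared bits

**Theorem 4.** *Fix $A,K\ge2$, $\gamma\in(0,1)$ and an integer $j\ge2$. There are $c,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and $b\ge0$, every $\epsilon$-accurate $b$-bit planner has budget at least*

$$c\,2^{-b}\,\epsilon^{-\alpha-\beta+\beta/j}.$$

*Proof.* Let $X\sim\mathrm{Bin}(j,1/2)$. Let $\nu_+$ and $\nu_-$ be the laws of $X/j$ given that $X$ is even and odd, respectively. For any function $\phi$,

$$\int\phi\,d\nu_+-\int\phi\,d\nu_-=2^{1-j}\sum_{i=0}^j(-1)^i\binom ji\phi(i/j).$$

This vanishes for polynomials of degree less than $j$. Now take $\phi(\rho)=\max(\rho-1/j,0)$. On the support it equals $\rho-1/j+\mathbf 1\{\rho=0\}/j$, so its two means satisfy $\phi_+-\phi_-=g:=2^{1-j}/j$.

Let $d$ be the largest integer with $\gamma^{d+1}g/8>\epsilon$, and let $n=\lceil K^d/2\rceil$. Action $1$ at $s_0$ leads to a zero-reward tree of height $d$, in which every state-action has $K$ equally likely successors of its own. Its $(KA)^d$ bottom nodes are coins with sure payment $1/j$. The other actions at $s_0$ pay

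$$\gamma^{d+1}\big(1/j+nK^{-d}(\phi_++\phi_-)/2\big)$$

and nothing afterwards.

Let $N$ be the budget, and first set all biases to zero. Let $e(w)$ be the expected number of flips of coin $w$ given the seed, summed over all $2^b$ seeds. Then $\sum_we(w)\le2^bN$.

For some action sequence, the $K^d$ coins it leads to have total at most $2^bN/A^d$. Among them, choose a set $G$ of $n$ coins, each satisfying

$$e(w)\le\lambda:=2^{b+1}N/(KA)^d.$$

Under $\mathbb P_\pm$, draw the biases $\rho_w$ for $w\in G$ independently from $\nu_\pm$, and leave the others at zero. Following the chosen action sequence is optimal in the tree, so

$$Q^*(s_0,1)=\gamma^{d+1}\Big(1/j+K^{-d}\sum_{w\in G}\phi(\rho_w)\Big).$$

The mean of this value exceeds the alternative payment by at least $\gamma^{d+1}g/4$ under $\mathbb P_+$, and falls short by as much under $\mathbb P_-$. For large $d$, Hoeffding's inequality gives (7).

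Each realization contains at most one coin of $G$. Whether its tree flips that coin is determined by the seed, the tree's private randomness and the rest of its realization. The joint law of these variables does not depend on the biases in $G$. Given the seed, the trees make these decisions independently. The probability that a fixed $w\in G$ is flipped at least $j$ times is thus at most $e(w)^j\le\lambda^j$.

Condition on these variables for all trees. If every coin of $G$ is flipped fewer than $j$ times, the observed flips have the same joint law under $\mathbb P_+$ and $\mathbb P_-$, because the moments of order less than $j$ agree. So the planner's observations are within total variation distance $K^d\lambda^j$.

By (7), $K^d\lambda^j\ge0.4$. Hence $N\ge2^{-b-2}(KA)^dK^{-d/j}$, and the choice of $d$ gives the result. $\square$

**Remark 3.** For $K\ge K_0(A)$ and $\beta\ne2$, theorems 1 and 3 show that the optimal budget of a forest planner is $\Theta(\epsilon^{-\max(2,\beta)})$. Once the trees share a hash function, communication can save only a constant factor.

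**Remark 4.** For $\beta\ge2$, remark 1 and theorem 4 with $b=0$ show that ASOP has the optimal exponent $\alpha+\beta$ among planners with independent trees. No expansion rule or aggregation rule improves it.

**Remark 5.** For $\beta>2$ and under the assumptions of theorem 2, a budget of $O(\epsilon^{-\beta})$ requires $(\alpha-o(1))\log_2(1/\epsilon)$ shared bits in the absence of communication. It is achieved with $\lceil\frac{\alpha}{1-\eta}\log_2(1/\epsilon)\rceil$ bits.

## 7 Conclusion

A forest of S3-trees needs $\Omega(\epsilon^{-\max(2,\beta)})$ trees. For $K\ge K_0(A)$ and $\beta\ne2$, this is also the order of its optimal total cost, because trees of constant expected size suffice when they prune according to a shared hash. For $\beta>2$ in this range, the factor $\epsilon^{-\alpha}$ paid by ASOP comes from growing its trees independently.

The results leave a factor $\log^2(1/\epsilon)$ at $\beta=2$, and they do not determine the optimal budget for $K<K_0(A)$. We also do not know whether the loss $\eta$ in theorem 2 can be removed for fixed $K$.

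## Appendix: Proof of lemma 3

**(a)** Let $Y$ be the sum in (1), and expand $\mathbb EY^q$. In each term, the expectation over the grades factors from that over the $C_{y,\ell}$. A term in which some sibling occurs exactly once vanishes, by $q$-wise independence and $\mathbb E\xi_{y,\ell}=0$. Hölder's inequality, applied to the $C_{y,\ell}$ in the other terms, gives

$$\mathbb EY^q\le\sum_{(y_1,\dots,y_q)}\mathbb E\prod_{i=1}^qZ_{y_i},\qquad Z_y=\sum_{\ell=1}^{\ell_y}|\xi_{y,\ell}|\sqrt{p_y2^{-\ell}},$$

where the sum runs over tuples in which no sibling occurs exactly once.

With $g_y=\min(\Lambda(y),\ell_y)$,

$$Z_y\le\sqrt{p_y}\Big(\sum_{\ell=1}^{g_y}2^{\ell/2}+\sum_{\ell\ge1}2^{-\ell/2}\Big)\le4\sqrt{p_y2^{g_y}}\le4.$$

Hence $\sum_y\mathbb E(Z_y/4)^i\le\sum_yp_y\,\mathbb E\,2^{\Lambda(y)}=\mu$ for every $i\ge2$.

Group the tuples by the partition $\mathcal P$ of $\{1,\dots,q\}$ that records which entries are equal. Using $q$-wise independence again,

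$$\mathbb EY^q\le4^q\sum_{\mathcal P}\mu^{|\mathcal P|}\le4^q(\mu+q)^q.$$

For the last step, build a partition one element at a time. Each element either opens a block, with weight $\mu$, or joins one of fewer than $q$ existing blocks.

**(b)** Order $\{0,1\}^L$ uniformly at random, and let $S_\ell$ consist of its first $2^{L-\ell}$ elements. Let $\chi$ be a nontrivial character of the group $(\{0,1\}^L,\oplus)$. It takes the values $\pm1$ equally often. Hoeffding's inequality for sampling without replacement [11] gives

$$\mathbb P\Big(\Big|\sum_{s\in S_\ell}\chi(s)\Big|>\sqrt{4L|S_\ell|}\Big)\le2e^{-2L}.$$

Since $2L\,2^Le^{-2L}<1$, some ordering avoids these events for all nontrivial $\chi$ and all $1\le\ell\le L$. Fix such an ordering as part of the algorithm.

At each depth, draw $\tau$ uniformly from $\{0,1\}^L$. Identify siblings with their labels and put $\Lambda(y)=\max\{\ell:y\oplus\tau\in S_\ell\}$. These grades have the required marginal law, and $\xi_{y,\ell}=\psi_\ell(y\oplus\tau)$ for $\psi_\ell=2^\ell\mathbf 1_{S_\ell}-1$.

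The function $\psi_\ell$ has mean zero. Its other Fourier coefficients $2^{-L}\sum_s\psi_\ell(s)\chi(s)$ have squares at most $4L2^{\ell-L}$. By Parseval's identity, for any real numbers $c_y$,

$$\mathbb E_\tau\Big(\sum_yc_y\xi_{y,\ell}\Big)^2\le4L2^{\ell-L}\sum_\chi\Big(\sum_yc_y\chi(y)\Big)^2=4L2^\ell\sum_yc_y^2.$$

Apply this conditionally with $c_y=C_{y,\ell}\mathbf 1\{\ell\le\ell_y\}$. The terms of (1) with a given $\ell$ then sum to a variable of $L^2$ norm at most $2\sqrt L$. Summing over the $L$ values of $\ell$ gives $\Gamma=2L^{3/2}$. $\square$
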